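# ON THE INITIAL VECTOR AND THE NUMBER OF SEARCH DIRECTIONS IN NEWTON-TYPE METHODS

Claude

*Autonomous unpublished manuscript*

**Summary.** Axelsson's Newton direction generalized conjugate gradient method reaches its phase of quadratic convergence after a mesh-independent number of steps, but the bound is proportional to the initial residual $R$. It is determined how far this can be improved for the equation $-\Delta u+f(x,u)=0$ in dimension $2\le d\le 6$, with $0\le f_u\le L$ and bounded $f_{uu}$. The Newton equations are solved exactly and the dual norm of the residual is minimized exactly. If the search space is spanned by the last $r+1$ Newton directions and $L\ge C(r+1)^{1+2/d}$, the order $R$ cannot be improved: for a single smooth $f$, the residuals decrease in arithmetic progression from arbitrarily large values. If all directions are kept, the convergence is superlinear uniformly in the mesh and in the initial vector, and the worst-case number of steps before the quadratic phase is $(\frac d2+o(1))\log R/\log\log R$. The examples are constructed for the continuous problem and give lower bounds on all sufficiently fine meshes, the fineness depending on $R$.

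**Keywords:** Semilinear elliptic problems, Newton methods, generalized conjugate gradient methods, mesh independence, lower bounds

**AMS classification:** 65H10, 65J15, 65N30

## 1. Introduction

The classical mesh independence principle for Newton's method [1] concerns initial vectors close to the solution. A global version was given by Axelsson [2]. In his method the residual norm is minimized over a few search directions built from Newton directions. He proved that, from any initial vector, fast convergence begins after a number of steps which is bounded independently of the mesh. The bound is not uniform in the initial vector, however. It grows linearly with the initial residual $R$, and it is the same however many directions are used.

In the present paper we ask whether the linear growth is real and whether additional directions remove it. We answer both questions for the model problem of [2], the equation $-\Delta u+f(x,u)=0$. We assume $0\le f_u\le L$, bounded $f_{uu}$ and $2\le d\le 6$, and we use exact Newton directions and exact minimization of the dual norm of the residual.

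In the first part we let the last $r+1$ Newton directions span the search space. We construct a smooth $f$, with $L=O((r+1)^{1+2/d})$, such that for every $n$ some initial function produces residual norms proportional to $n,n-1,\dots,1,0$. Thus the linear bound is attained for every fixed number of directions.

In the second part all directions are kept. We show that $k$ steps reduce the residual at least by the factor $(Ck^{-2/d})^k$ if $d\ge3$, and by $(Ck^{-1}\sqrt{\log(k+1)})^k$ if $d=2$. Here $C$ depends only on $L$ and the domain. It does not depend on the mesh, the initial vector or the modulus of continuity of $f_u$.

Finally, a second example shows that the factor $(ck^{-2/d})^k$ can occur. It follows that the untruncated method needs $(\frac d2+o(1))\log R/\log\log R$ steps in the worst case.

Bounds linear in $R$ are familiar for Newton methods with damping based on the residual, see [4, 15]. The recent mesh-independent analysis of such damping in the discrete dual norm [5] also has a contraction factor which deteriorates with the initial vector. Damping based on the energy converges linearly [8, 9] and so needs $O(\log R)$ steps. Lower bounds for Gauss–Newton methods on abstract systems are proved in [17].

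For *linear* equations, superlinear convergence of conjugate gradient type methods under a compact perturbation is classical [16, 14], and it is mesh independent [3]. Those proofs use one fixed operator, whereas far from the solution the Jacobian acts as a preconditioner which may change arbitrarily between steps. With general variable preconditioners, keeping old directions need not help at all [11]. Global superlinear rates are known for the BFGS method [10], but they involve the dimension, the Lipschitz constant of the Hessian and the initial error. We know of no earlier superlinear estimate for (2.1) below which is uniform in both the mesh and the initial vector, nor of corresponding lower bounds.

## 2. The model problem and the Newton direction method

Let $\Omega\subset\mathbf R^d$, $2\le d\le6$, be a bounded Lipschitz domain and consider

$$-\Delta u+f(x,u)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{2.1}$$

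Here $f$ is measurable in $x$ and continuously differentiable in $u$, $f(\cdot,0)\in L^2(\Omega)$, and

$$0\le f_u\le L. \tag{2.2}$$

Except in Section 4, we also assume that $f$ is twice continuously differentiable in $u$ with

$$|f_{uu}|\le K. \tag{2.3}$$

The numbers $L$ and $K$ are positive and fixed.

Let $V=H_0^1(\Omega)$, with inner product $a(u,v)=\int\nabla u\cdot\nabla v$ and norm $\|\cdot\|$. The inner product and norm of $L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|_0$. The Dirichlet eigenvalues of $-\Delta$ satisfy $\lambda_j\ge c_\Omega j^{2/d}$, see [12]. We put $\kappa=1+L/\lambda_1$.

For a closed subspace $V_h\subset V$, define $T_h\colon L^2(\Omega)\to V_h$ by $a(T_hb,v)=(b,v)$ for all $v\in V_h$. Then $\|T_hb\|\le\lambda_1^{-1/2}\|b\|_0$. The Galerkin equation is $F_h(u)=0$, where

$$F_h(u)=u+T_hf(\cdot,u),\qquad F_h'(u)v=v+T_h\big(f_u(\cdot,u)v\big),$$

and $\|F_h(u)\|$ is the norm of the residual in the dual of $V_h$. The index $h$ is omitted when $V_h=V$.

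For a function $c$ with $0\le c\le L$, the operator $I+T_hc$ is selfadjoint with spectrum in $[1,\kappa]$. The derivative $F_h'(u)$ has this form, and $F_h(u)-F_h(v)=(I+T_h\bar c)(u-v)$, where $\bar c$ is an average of $f_u$. Hence $F_h$ is strongly monotone, has a unique zero $u_h$, and

$$\|u-v\|\le\|F_h(u)-F_h(v)\|\le\kappa\|u-v\|. \tag{2.4}$$

**The method.** Let $r\in\{0,1,\dots,\infty\}$ and $u^0\in V_h$. For $k=0,1,\dots$ solve

$$F_h'(u^k)p^k=-F_h(u^k) \tag{2.5}$$

and let $u^{k+1}$ be a global minimizer of $\|F_h\|$ on

$$u^k+S_{k+1},\qquad S_{k+1}=\operatorname{span}\{p^j:\ \max(0,k-r)\le j\le k\}. \tag{2.6}$$

A minimizer exists by (2.4). This is algorithm (3.3)–(3.5) of [2] with exact solves and exact minimization, and without the optional orthogonalization of the directions. Orthogonalization does not change the search spaces when $r=0$ or $r=\infty$.

Put $S_0=\{0\}$. Minimality gives $a(F_h(u^k),F_h'(u^k)s)=0$ for $s\in S_k$. Therefore $a(F_h(u^k),F_h'(u^k)(p^k-s))=-\|F_h(u^k)\|^2$, and so

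$$\operatorname{dist}(p^k,S_k)\ge\kappa^{-1}\|F_h(u^k)\|. \tag{2.7}$$

In particular, the directions in (2.6) are linearly independent until the solution is reached.

Since $d\le 6$, we have $\|v\|_{L^3}\le C_S\|v\|$. By (2.3) and Hölder's inequality, $F_h'$ is Lipschitz continuous with constant $M=KC_S^3$. The hypotheses of [2, Theorems 4.1 and 4.2] thus hold uniformly in $h$, and the estimates proved there take the following form.

**Lemma 2.1.** *Let $t_k=\|F_h(u^k)\|$. Then $t_{k+1}\le\frac12Mt_k^2$. If $t_k\ge1/M$, then also $t_{k+1}\le t_k-1/(2M)$.*

*Proof.* As $\|p^k\|\le t_k$, Taylor's formula gives $t_{k+1}\le(1-\tau)t_k+\frac12M\tau^2t_k^2$ for $0\le\tau\le1$. Take $\tau=1$ and $\tau=1/(Mt_k)$, respectively. □

Accordingly, we say that the *quadratic phase* begins at the first $k$ with $t_k\le1/M$. Fix a family of finite element spaces with $\operatorname{dist}(v,V_h)\to0$ as $h\to0$, for every $v\in V$. Let $N_r(R)$ be the supremum of this first index over all $h$, all $f$ satisfying (2.2) and (2.3), all $u^0\in V_h$ with $\|F_h(u^0)\|\le R$, and all choices of minimizers. Lemma 2.1 shows that

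$$N_r(R)\le2MR\qquad\text{for every } r. \tag{2.8}$$

The next lemma allows us to construct the examples in $V$.

**Lemma 2.2.** *Suppose that the iterates $u^1,\dots,u^k$ in $V$ are unique and that $F(u^j)\ne0$ for $j<k$. If $u_h^0\in V_h$ and $u_h^0\to u^0$, then any iterates in $V_h$ satisfy $u_h^j\to u^j$ and $F_h(u_h^j)\to F(u^j)$ for $j\le k$.*

*Proof.* Let $\Pi_h$ be the orthogonal projection onto $V_h$. On $V_h$ we have $F_h=\Pi_hF$ and $F_h'=\Pi_hF'$. Hence $v_h\to v$ implies $F_h(v_h)\to F(v)$. The Newton directions $p_h$ at $v_h$ and $p$ at $v$ satisfy

$$\|p_h-\Pi_hp\|\le\|F_h(v_h)+F_h'(v_h)\Pi_hp\|\to0.$$

Assume the assertion up to the index $j<k$. The vectors $u_h^{j+1}$ are bounded by (2.4). Their coefficients in (2.6) are also bounded, since the limiting directions are linearly independent. Every limit point minimizes $\|F\|$ on $u^j+S_{j+1}$ and therefore equals $u^{j+1}$. □

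We shall use two scalings, both of which map iterates to iterates.

(a) Put $\tilde u(x)=u(\ell x)$ and $\tilde f(x,t)=\ell^2f(\ell x,t)$ on $\Omega_\ell=\ell^{-1}\Omega$. Then $\|F(u)\|=\ell^{d/2-1}\|\tilde F(\tilde u)\|$.

(b) Replace $f(x,t)$ by $\gamma f(x,t/\gamma)$, $\gamma>0$. This multiplies iterates and residuals by $\gamma$, preserves $L$ and divides $K$ by $\gamma$.

## 3. An example in which the residuals decrease arithmetically

Let $r$ be finite. We shall prescribe a polygon $u_k$, $k\in\mathbf Z$, whose edges are Newton directions and whose vertices have residuals $-kw$, for one fixed function $w$. The polygon winds periodically about a straight line. Steep parts of $f$, which the iterates never meet, penalize every attempt to cut the windings short.

We work on a dilated domain $\Omega_\ell$, large enough to contain the balls used below, and write $J=-\Delta+1$.

**One cell.** Choose $\vartheta\in C_0^\infty(\mathbf R^d)$ with $0\le\vartheta\le1$, $|\Delta\vartheta|\le\frac18$ and $\vartheta=1$ on the unit ball. Let its support lie in $|x|\le\rho$, and put

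$$W=\{|x|<1\},\qquad A=\{2\le|x|\le2\rho+5\},\qquad B=\{|x|<2\rho+6\}.$$

Choose $q\in C_0^\infty(B)$ with $-\Delta q=0$ on $W$, $-\Delta q=1$ on $A$, and $q\le-2$ on $W\cup A$. It is obtained by solving a radial Poisson equation, subtracting a large constant and cutting off. Then $\hat w=\Delta q-q\ge1$ on $W\cup A$. Put $C_1=80|A|\,\|\hat w\|_\infty$.

Let $z_W$ be the product of $e^{x_1}$, a cutoff function which equals one for $|x|\le\frac52$ and is supported in $|x|<3$, and a positive constant. Take the constant so small that $0\le z_W\le\frac12$ and $|\Delta z_W|\le\frac14$. Fix a point $\bar x$ with $|\bar x|=\rho+4$. For $0<\tau\le1$ and an integer $m$, let

$$z(x)=z_W(x)+\vartheta(y)\Big(1-\frac1m(\tau^2+|y|^2)^{d/2}\Big),\qquad y=x-\bar x.$$

The two terms have disjoint supports. Since $d\ge2$, the function $(\tau^2+|y|^2)^{d/2}$ is bounded in $C^2$ on $|y|\le\rho$, uniformly in $\tau$. Hence there is $m_0=m_0(d)\ge2$ such that, for $m\ge m_0$, we have $z\ge\frac12$ on $|y|\le1$ and

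$$0\le z\le1-\mu,\qquad|\Delta z|\le\tfrac14,\qquad\text{where }\mu=\tau^d/m. \tag{3.1}$$

We take $m=\max(m_0,r+2)$. As $Je^{x_1}=0$, the support of $Jz$ lies in the interior of $A$. Further, $1-z\le t<\frac12$ implies $|y|^d\le mt$, so

$$\big|\{1-z\le t\}\big|\le|W|\,mt\le |A|\,mt\qquad\text{for }0\le t<\tfrac12. \tag{3.2}$$

Consider now the number

$$E=\int_A\hat w\,(Jz)\Big(\frac1{1-z}-\frac1{1+z}\Big)dx. \tag{3.3}$$

The integrand is nonnegative where $z\ge\frac14$, and bounded independently of $m$ and $\tau$ elsewhere. For $|y|\le1$ it is at least $\frac m6(\tau^2+|y|^2)^{-d/2}$. The integral of $(\tau^2+|y|^2)^{-d/2}$ over $|y|\le 1$ tends to infinity as $\tau\to0$. We can therefore fix $\tau=\tau(d)$ so that

$$m\max\{2\|\hat w\|^2,\ C_1+1\}\le E\le C(d)\,m. \tag{3.4}$$

The upper bound follows from (3.1).

**The polygon.** Take $2m$ disjoint translates $B_i$ of $B$, indexed modulo $2m$, with the corresponding translates $W_i,A_i,q_i,z_i$. Let $\mathcal A=\bigcup A_i$. Take a smooth $q_*$ supported in one further disjoint translate of $B$, and put

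$$Q=q_*+\sum_iq_i,\qquad P=-\Delta Q,\qquad w=\Delta Q-Q.$$

Then $JP=\Delta w$, $P=0$ on each $W_i$, and $P=1$ on $\mathcal A$. By (3.4), the amplitude of $q_*$ can be chosen so that $\|w\|^2=E$. For $k\in\mathbf Z$ define

$$u_k=kP+\sum_{i=k-m}^{k-1}z_i,\qquad p_k=u_{k+1}-u_k=P+z_k-z_{k+m}.$$

On $\mathcal A$ we have $\mu\le p_k\le2$. Let

$$\sigma_k=-\sum_{i=k-m}^{k-1}Jz_i,\qquad\delta_k=\frac{\sigma_{k+1}-\sigma_k}{p_k}=\frac{Jz_{k+m}-Jz_k}{p_k}\ \text{ on }\mathcal A,$$

and $\delta_k=0$ elsewhere. These definitions give

$$Ju_k+\sigma_k=k\Delta w,\qquad(J+\delta_k)p_k=\Delta w. \tag{3.5}$$

The function $\delta_k$ is supported in $A_k\cup A_{k+m}$. By (3.1) and (3.3),

$$-\frac58\le\delta_k\le\frac5{4\mu},\qquad(\delta_k,w)=E. \tag{3.6}$$

Since the cells are translates of each other, $(Jz_i,w)$ does not depend on $i$. Hence

$$(Jp_j,w)=(\Delta w,w)=-E\qquad\text{for all }j. \tag{3.7}$$

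**The nonlinearity.** Put $\varepsilon=m\mu^2/(100E)$, so that $\varepsilon\le\mu^2/100$. Choose smooth functions of one variable as follows.

(i) $S=0$ on $(-\infty,\frac18]$, $S=1$ on $[\frac78,\infty)$, and $0\le S'\le\frac32$.

(ii) $\chi$ is odd and supported in $[-\mu/8,\mu/8]$. It satisfies $\chi(s)=s$ for $|s|\le\varepsilon$, $0\le\chi(s)\le\min(s,2\varepsilon)$ for $s\ge0$, and $-\mu/2\le\chi'\le1$.

(iii) $g=0$ on $(-\infty,0]$, $0\le g'\le1$, and $g'=1$ on $[\varepsilon/(2m),\infty)$.

Choose also $\beta\in C_0^\infty(W)$ with $\beta\ge0$ and $(\beta,\hat w)=1$, and let $\beta_i$ be its translates. Define

$$f(x,t)=t+f_1(x,t)+f_2(x,t)+f_3(x,t),$$

where

$$
\begin{aligned}
f_1&=\sigma_k+\delta_kp_k\,S\big((t-u_k)/p_k\big)&&\text{for }x\in\mathcal A,\ u_k(x)\le t\le u_{k+1}(x),\\
f_2&=\textstyle\sum_{k\in\mathbf Z}\delta_k\,\chi(t-u_k)&&\text{for }x\in\mathcal A,\\
f_3&=2E\beta_i\,g(t/z_i-1)&&\text{for }x\in W_i,
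\end{aligned}
$$

and each term is zero for all other $x$.

The function $f$ is smooth. Its derivative $f_{uu}$ is bounded, because $f_1$ and $f_2$ are periodic in $t$ and $g''$ is bounded. At each point, at most one of $f_1$, $f_3$ and the summands of $f_2$ has a nonzero $t$-derivative. Thus (3.4), (3.6) and (i)–(iii) give

$$0\le f_u\le C(d)\,m. \tag{3.8}$$

On $W_i$ the function $u_k$ equals $0$ or $z_i$, so $f_3$ and its $t$-derivative vanish at $t=u_k$. Consequently $f(\cdot,u_k)=u_k+\sigma_k$ and $f_u(\cdot,u_k)=1+\delta_k$, and (3.5) becomes

$$F(u_k)=-kw,\qquad F'(u_k)p_k=-w. \tag{3.9}$$

Thus $u_0$ is the solution, and for $k<0$ the Newton direction at $u_k$ is $|k|p_k$. It remains to show that the minimization stops at the next vertex.

**Lemma 3.1.** *For every $k$ and every $\eta\in\operatorname{span}\{p_{k-m+1},\dots,p_{k-1}\}$,*

$$a\big(F(u_k+\eta)-F(u_k),w\big)\ge0.$$

*Proof.* Write $\eta=\sum\alpha_jp_j$ and put

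$$s=\sum\alpha_j,\qquad|\alpha|=\sum|\alpha_j|,\qquad\alpha^+=\sum\max(\alpha_j,0).$$

Then $-s=|\alpha|-2\alpha^+$, and $|\eta|\le2|\alpha|$ on $\mathcal A$. By (3.7), the quantity to be estimated is

$$X=-Es+I_1+I_2+I_3,\qquad I_l=\big(f_l(\cdot,u_k+\eta)-f_l(\cdot,u_k),w\big).$$

For $k-m<j<k$ we have $u_k+\eta=(1+\alpha_j)z_j$ on $W_j$. The other sets $W_i$ make a nonnegative contribution to $I_3$. Hence

$$I_3\ge2E\sum g(\alpha_j)\ge\max\{0,\ 2E\alpha^+-E\varepsilon\}. \tag{3.10}$$

For $x\in A_i$, the values of $f_1(x,\cdot)$ lie between $0$ and $-Jz_i(x)$, so they differ by at most $\frac54$. By (i), the integrand of $I_1$ vanishes unless $\min(p_{k-1},p_k)<16|\alpha|$. If $16|\alpha|<\frac12$, this subset of $\mathcal A$ has measure at most $32|A|m|\alpha|$, by (3.2). Otherwise its measure is at most $2m|A|\le64|A|m|\alpha|$. Also $|f_2|\le5\varepsilon/(2\mu)$. We obtain

$$|I_1|\le C_1m|\alpha|,\qquad|I_2|\le C_1m\varepsilon/\mu\le E\varepsilon/\mu.$$

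If $|\alpha|>\mu/16$, these estimates and (3.4) give

$$X\ge(E-C_1m)|\alpha|-E\varepsilon-\frac{E\varepsilon}\mu\ge\frac{m\mu}{16}-\frac{m\mu}{50}>0.$$

Let now $|\alpha|\le\mu/16$. Then $I_1=0$, and only the $k$th summand of $f_2$ contributes to $I_2$. All directions occurring in $\eta$ equal one on $A_k\cup A_{k+m}$, so $\eta=s$ on the support of $\delta_k$. By (3.6),

$$X=E(\chi(s)-s)+I_3.$$

For $s\le\varepsilon$ both terms are nonnegative. For $s>\varepsilon$ we have $\chi(s)\ge0$, and (3.10) gives $I_3\ge E(2s-\varepsilon)\ge Es$. □

**Theorem 3.2.** *There is a constant $C_\Omega$ such that, for every finite $r$ and every $K>0$, there is a smooth $f$ with*

$$0\le f_u\le L_r:=C_\Omega(r+1)^{1+2/d},\qquad|f_{uu}|\le K,$$

*which has the following property. For every $n\ge1$ there is $u^0\in C_0^\infty(\Omega)$ for which the iterates (2.5), (2.6) in $V$ are unique and*

$$\|F(u^k)\|=(n-k)\,c_r/K,\qquad k=0,1,\dots,n.$$

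*Here $c_r>0$ depends only on $\Omega$ and $r$. Consequently, if $L\ge L_r$, then*

$$c_r^{-1}KR-C(\Omega,r)\le N_r(R)\le2C_S^3KR.$$

*Proof.* For $k\le0$ and $\eta$ as in Lemma 3.1, relations (3.9) and (2.4) give

$$
\begin{aligned}
\|F(u_k+\eta)\|^2&=\|F(u_k)\|^2+2|k|\,a\big(F(u_k+\eta)-F(u_k),w\big)+\|F(u_k+\eta)-F(u_k)\|^2\\
&\ge\|F(u_k)\|^2+\|\eta\|^2.
\end{aligned}
$$

Start at $u^0=u_{-n}$ and suppose that the method has followed the polygon up to $u_{k-1}$, where $k\le0$. The next affine search space contains $u_k$. Since $m\ge r+2$, it is contained in $u_k+\operatorname{span}\{p_{k-m+1},\dots,p_{k-1}\}$. Hence $u_k$ is the unique minimizer. By induction, $u^j=u_{j-n}$ and $\|F(u^j)\|=(n-j)\|w\|$.

The $2m+1$ balls fit into $\Omega_\ell$ with $\ell=c(\Omega)m^{-1/d}$. Scaling (a) therefore turns (3.8) into $f_u\le C(\Omega)m^{1+2/d}$, and scaling (b) adjusts the bound for $f_{uu}$ to $K$.

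For the lower bound on $N_r(R)$, take the largest $n$ with $nc_r/K<R$. The residual exceeds $1/M$ as long as $k<n-1/(c_rC_S^3)$. By Lemma 2.2, these strict inequalities persist for all sufficiently small $h$. The upper bound is (2.8). □

**Remark.** The proof applies to any search space which contains the current Newton direction and lies in the span of the last $r+1$ of them. It therefore covers restarting after at most $r+1$ steps, with any orthogonalization inside a cycle. It also covers using the current Newton direction together with the last $r$ corrections $u^j-u^{j-1}$. It does not cover a sliding window of recursively orthogonalized directions, since these involve all earlier Newton directions.

## 4. Uniform superlinear convergence of the untruncated method

Let now $r=\infty$ and assume only (2.2). The space $V_h$ is an arbitrary closed subspace of $V$. The iterate $u^k$ minimizes $\|F_h\|$ on $u^0+S_k$. We consider only steps before the solution is reached, since afterwards there is nothing to prove.

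Put $e_k=u^k-u_h$, and let $g_k$ be the element of least norm in $e_0+S_k$. Then $g_k\perp S_k$ and, by (2.4),

$$\|g_k\|\le\|e_k\|\le\|F_h(u^k)\|\le\|F_h(u_h+g_k)\|\le\kappa\|g_k\|. \tag{4.1}$$

We write

$$\theta_k=\|g_{k+1}\|/\|g_k\|\le1,\qquad n_k=g_k/\|g_k\|,\qquad X_k=S_k+\operatorname{span}\{e_0\}.$$

We first compare $e_k$ and $g_k$ in the weaker norm.

**Lemma 4.1.** $\|e_k\|_0\le2\kappa\|g_k\|_0$.

*Proof.* Let $s=e_k-g_k\in S_k$. By (4.1), for some function $c$ with $0\le c\le L$,

$$\|g_k\|^2+\|s\|^2\le\|g_k+T_h(cg_k)\|^2\le\|g_k\|^2+(2L+L^2/\lambda_1)\|g_k\|_0^2.$$

Hence $\|s\|_0^2\le\lambda_1^{-1}\|s\|^2\le(\kappa^2-1)\|g_k\|_0^2$. □

We shall use two standard facts about a compact operator $T$ with singular values $s_1\ge s_2\ge\dots$, see [7, Chapter II]. First, the $N$-dimensional volume spanned by $Tb_1,\dots,Tb_N$ is at most $\prod_{i\le N}s_i\|b_i\|$. Second, $\sum_{i\le N}\|Tv_i\|^2\le\sum_{i\le N}s_i^2$ for orthogonal vectors $v_i$ of norm at most one.

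The operator $T_h$ is the adjoint of the embedding $V_h\to L^2(\Omega)$. By the min-max principle, the singular values of both satisfy $s_i\le\lambda_i^{-1/2}$.

**Lemma 4.2.** *For every set $I$ of $N$ step indices,*

$$\prod_{j\in I}\theta_j\le(2\kappa^3L)^N\prod_{i=1}^N\lambda_i^{-1/2}\prod_{j\in I}\|n_j\|_0. \tag{4.2}$$

*Proof.* Let $y_j=e_j+p^j$ be the error after a full Newton step from $u^j$. Write $F_h'(u^j)=I+T_hc$ and $F_h(u^j)=(I+T_h\bar c)e_j$. Then $(I+T_hc)y_j=T_h((c-\bar c)e_j)$, which gives $\|y_j\|_0\le(\kappa-1)\|e_j\|_0$. The same equation shows that $y_j=T_hb_j$ with $b_j=(c-\bar c)e_j-cy_j$. By Lemma 4.1,

$$\|b_j\|_0\le\kappa L\|e_j\|_0\le2\kappa^2L\,\|g_j\|\,\|n_j\|_0. \tag{4.3}$$

Project $e_0$ and $p^j$ onto $S_j^\perp$, and compute the area of the resulting parallelogram in two ways. This gives

$$\|g_{j+1}\|\operatorname{dist}(p^j,S_j)=\|g_j\|\operatorname{dist}(p^j,X_j).$$

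By (2.7) and (4.1), $\operatorname{dist}(p^j,S_j)\ge\|g_j\|/\kappa$. The space $X_j$ contains $e_j$ and all $y_i$ with $i<j$. Therefore

$$\|g_{j+1}\|\le\kappa\operatorname{dist}(y_j,X_j)\le\kappa\operatorname{dist}\big(y_j,\operatorname{span}\{y_i:i\in I,\ i<j\}\big).$$

The product of the last distances over $j\in I$ is the volume spanned by the vectors $y_j=T_hb_j$, $j\in I$. The volume inequality and (4.3) now give (4.2). □

**Theorem 4.3.** *Assume (2.2) and let $r=\infty$. There is a constant $C$, depending only on $\Omega$ and $L$, such that for every closed subspace $V_h$, every $u^0\in V_h$ and every $k\ge1$,*

$$\|F_h(u^k)\|\le(C\omega_k)^k\,\|F_h(u^0)\|,\qquad\omega_k=\begin{cases}k^{-1}\sqrt{\log(k+1)},&d=2,\\ k^{-2/d},&d\ge3.\end{cases}$$

*Proof.* Since $\lambda_i\ge c_\Omega i^{2/d}$ and $N!\ge(N/e)^N$, we have

$$\prod_{i\le N}\lambda_i^{-1/2}\le\big(C(\Omega)N^{-1/d}\big)^N.$$

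Inserting $\|n_j\|_0\le\lambda_1^{-1/2}$ and $L\le\lambda_1\kappa$ in (4.2) gives the preliminary estimate

$$\prod_{j\in I}\theta_j\le\big(C(\Omega)\kappa^4N^{-1/d}\big)^N. \tag{4.4}$$

Apply it to the steps with $\theta_j>\frac12$. It follows that their number is at most an integer $N_0\le C(\Omega)\kappa^{4d}$.

We show next that the $n_j$ are, on average, small in $L^2$. Since $g_j-g_{j+1}\in S_{j+1}$, we have $a(n_{j+1},n_j)=\theta_j$. Put

$$v_0=n_0,\qquad v_{j+1}=n_{j+1}-\theta_jn_j.$$

The vector $v_{j+1}$ lies in $X_{j+1}$ and has norm at most one. It is orthogonal to $S_j$ and to $n_j$, hence to $X_j$. Thus the $v_j$ are mutually orthogonal. Moreover,

$$n_j=\sum_{i\le j}\theta_i\cdots\theta_{j-1}\,v_i,\qquad\theta_i\cdots\theta_{j-1}\le\min\{1,2^{N_0-(j-i)}\}.$$

The last bounds have sum $N_0+2$ over $j-i\ge0$. Young's convolution inequality and the second singular value inequality give

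$$\sum_{j<k}\|n_j\|_0^2\le(N_0+2)^2\sum_{j<k}\|v_j\|_0^2\le(N_0+2)^2\sum_{i\le k}\lambda_i^{-1}.$$

Use now (4.2) with $I=\{0,\dots,k-1\}$, together with the inequality between the geometric and arithmetic means. We find

$$\frac{\|g_k\|}{\|g_0\|}\le\bigg[C\,k^{-1/d}\Big(\frac1k\sum_{i\le k}i^{-2/d}\Big)^{1/2}\bigg]^k\le(C\omega_k)^k.$$

The assertion follows from (4.1). □

**Remarks.** 1. By (4.4), a method restarted every $N\ge C(\Omega)\kappa^{4d}$ steps halves the residual in each cycle. For restarted methods, the growth of $L_r$ as a power of $r$ in Theorem 3.2 is therefore unavoidable. We do not know the best exponent.

2. In [2] a step is accepted as soon as it is as good as a line search along the Newton direction. The iterates of Theorem 3.2 meet this condition, so it cannot replace the minimization in Theorem 4.3.

3. The minimization may instead be replaced by the Galerkin condition $F_h(u^k)\perp S_k$, which amounts to a convex problem. Then $a(F_h(u^k),p^k-s)\le-\|F_h(u^k)\|^2/\kappa$ for $s\in S_k$, which gives (2.7). Testing with $s=e_k-g_k$ gives
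$$\|s\|^2=-(\bar c(g_k+s),s)\le\tfrac L4\|g_k\|_0^2.$$
This implies Lemma 4.1 and $\|g_k\|\le\|F_h(u^k)\|\le\kappa^2\|g_k\|$. Hence Theorem 4.3 holds for this variant also.

## 5. Sharpness of the superlinear rate

We now construct a problem on which every Newton step produces a new orthogonal error, smaller than the previous one only by a factor of order $k^{-2/d}$. In this section, constants may depend on $\Omega$, $L$ and $K$, but not on $k$.

**The sources.** Let $\Gamma$ be the fundamental solution of $-\Delta$. Place the charges $1,-3,3,-1$ at four consecutive integer points of a coordinate axis. Spread each over a small ball by the same nonnegative radial mollifier. Call the resulting density $\beta$, and let $\varphi=\Gamma*\beta$.

Outside the balls, $\varphi$ is a third difference of $\Gamma$, so

$$|\varphi(x)|\le C(1+|x|)^{-d-1}.$$

As the radius tends to zero, the potential of each charge on its own ball tends uniformly to infinity in modulus, while the other three potentials stay bounded there. For a small radius, $\varphi$ therefore has the sign of the charge on each ball. After multiplying $\beta$ by a constant, we may assume that

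$$\int\beta\varphi=1,\qquad|\varphi|\ge4c_0>0\ \text{ on }\operatorname{supp}\beta.$$

Given $k\ge1$, let $n$ be a power of two with $k+2\le n\le2(k+2)$. Take $n$ points $x_i$ of a cubic lattice with large spacing $D$, lying in a ball of radius $C(d)Dn^{1/d}$. With $\ell=c(\Omega)D^{-1}n^{-1/d}$, we can arrange that $\Omega_\ell$ contains the concentric ball of twice that radius. We work on $\Omega_\ell$.

Let $\beta_i=\beta(\cdot-x_i)$, and let $\varphi_i\in H_0^1(\Omega_\ell)$ solve $-\Delta\varphi_i=\beta_i$. By the maximum principle, $|\varphi_i-\varphi(\cdot-x_i)|\le C\ell^{d+1}$. Summing over the lattice, we obtain

$$\sum_i|\varphi_i|\le C_0,\qquad\int|\varphi_i|\le C_0, \tag{5.1}$$

$$|\varphi_i-\varphi(\cdot-x_i)|+\sum_{j\ne i}|\varphi_j|\le CD^{-d-1}\quad\text{on }\operatorname{supp}\beta_i. \tag{5.2}$$

Here $C$ and $C_0\ge c_0$ do not depend on $n$ or on the large number $D$.

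Let $0<\lambda\le L/2$. For $\xi\in\mathbf R^n$ define, with Dirichlet boundary conditions,

$$\Phi\xi=\sum\xi_i\varphi_i,\qquad U\xi=(-\Delta+\lambda\ell^2)^{-1}\sum\xi_i\beta_i.$$

Since $(-\Delta+\lambda\ell^2)(\Phi\xi-U\xi)=\lambda\ell^2\Phi\xi$, the maximum principle gives

$$\|\Phi\xi-U\xi\|_\infty\le\lambda(\operatorname{diam}\Omega)^2\|\Phi\xi\|_\infty.$$

By (5.2), the Gram matrix $G_{ij}=a(\varphi_i,\varphi_j)=(\beta_i,\varphi_j)$ differs from $I$ by $O(D^{-d-1})$ in the maximum row sum norm. We fix $D$ so large and $\lambda$ so small that $G\ge\frac14I$, that $G^{-1/2}-I$ has row sum norm at most $\frac18$, and that, for every $\varrho>0$,

$$\tfrac12\varrho\le|\xi_i|\le2\varrho\ \text{ for all }i\quad\Longrightarrow\quad c_0\varrho\le|U\xi|\le4C_0\varrho\ \text{ on }\bigcup\operatorname{supp}\beta_i. \tag{5.3}$$

The spectral theorem, followed by the Cauchy–Schwarz inequality with (5.1), also gives

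$$\|U\xi\|_0\le\|\Phi\xi\|_0\le C_0|\xi|_2\le2C_0\|\Phi\xi\|. \tag{5.4}$$

Let $H_0,\dots,H_{n-1}\in\{-1,1\}^n$ be the columns of a Hadamard matrix, and put $b^j=G^{-1/2}H_j$. The functions $\Phi b^j$ are mutually orthogonal, $\|\Phi b^j\|^2=n$, and $\frac78\le|b_i^j|\le\frac98$.

**The nonlinearity.** Put $\varepsilon=c_1\ell^2$ and $\varrho_j=\bar\varrho\,\varepsilon^{j-k}$ for $0\le j\le k+1$, where the constant $c_1$ is small and the constant $\bar\varrho$ is large. Choose smooth even functions $\psi_i$ with

$$\psi_i(t)=-\varrho_{j+1}b_i^{j+1}\quad\text{for }\ \tfrac12c_0\varrho_j\le|t|\le5C_0\varrho_j,\quad 0\le j\le k. \tag{5.5}$$

Let $\psi_i$ be constant below the smallest and above the largest of these intervals. For small $c_1$, the gap between intervals $j+1$ and $j$ has length at least $c_0\varrho_j/4$, and $\psi_i$ changes across it by at most $3\varepsilon\varrho_j$. We can therefore achieve $|\psi_i'|\le C\varepsilon$ and $|\psi_i''|\le C\varepsilon/\bar\varrho$. Define

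$$f(x,t)=\lambda\ell^2t+\sum_i\beta_i(x)\psi_i(t).$$

For small $c_1$ and large $\bar\varrho$ we have $0\le f_u\le2\lambda\ell^2$ and $|f_{uu}|\le K\ell^2$. After scaling (a), conditions (2.2) and (2.3) hold on $\Omega$.

**Lemma 5.1.** *Let $c_1$ be sufficiently small and $u^0=U(\varrho_0b^0)$. For every $r$, finite or infinite, the iterates $u^0,\dots,u^k$ are unique and satisfy*

$$\sqrt n\,\varrho_j\le\|F(u^j)\|\le2\sqrt n\,\varrho_j,\qquad 0\le j\le k.$$

*Proof.* Let $Y_j$ be the affine hull of $\varrho_0b^0,\dots,\varrho_jb^j$. The point of $Y_j$ which minimizes $\|\Phi\xi\|$ is

$$\xi^j=\frac{\sum_{l\le j}\varrho_l^{-1}b^l}{\sum_{l\le j}\varrho_l^{-2}}=\varrho_j\,\frac{b^j+\varepsilon b^{j-1}+\dots+\varepsilon^jb^0}{1+\varepsilon^2+\dots+\varepsilon^{2j}}.$$

We claim that $u^j=U\xi^j$. For $\varepsilon\le\frac1{10}$, the entries of $\xi^j$ have moduli between $\varrho_j/2$ and $2\varrho_j$. By (5.3) and (5.5),

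$$f_u(\cdot,U\xi^j)=\lambda\ell^2,\qquad w:=F(U\xi^j)=\Phi(\xi^j-\varrho_{j+1}b^{j+1}).$$

Hence the full Newton step from $U\xi^j$ leads to $U(\varrho_{j+1}b^{j+1})$. By orthogonality,

$$n\varrho_j^2\le\|w\|^2\le(1+\varepsilon^2)n\varrho_j^2.$$

Suppose that the claim holds up to the index $j-1$. The affine search space for $u^j$ is then contained in $UY_j$. It contains $U\xi^j$, because $\xi^j$ lies on the segment from $\xi^{j-1}$ to $\varrho_jb^j$. It suffices to show that $U\xi^j$ is the unique minimizer on $UY_j$.

Let $\xi^j+s\in Y_j$. Then $\Phi s\perp w$ and

$$F(U\xi^j+Us)=w+\Phi s+T\zeta,\qquad\zeta=\sum_i\beta_i\big[\psi_i(U\xi^j+Us)-\psi_i(U\xi^j)\big].$$

We have $|\zeta|\le C\varepsilon|Us|$. By (5.3) and (5.5), $\zeta$ vanishes wherever $|Us|\le c_0\varrho_j/2$. Since $|w|\le3C_0\varrho_j$, it follows that $|\zeta w|\le C\varepsilon|Us|^2$ everywhere. Using (5.4), we obtain

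$$\|F(U\xi^j+Us)\|^2\ge\|w\|^2+\|\Phi s\|^2+2(\zeta,w+\Phi s)\ge\|w\|^2+(1-C\varepsilon)\|\Phi s\|^2.$$

For small $c_1$, this exceeds $\|w\|^2$ unless $s=0$. □

**Theorem 5.2.** *Let $L,K>0$. There is a constant $C$ such that, for every $k\ge1$, there are a smooth $f$ satisfying (2.2), (2.3) and a function $u^0\in V$ with the following property. For every $r$, the iterates $u^1,\dots,u^k$ in $V$ are unique, and*

$$\|F(u^0)\|<(Ck^{2/d})^k,\qquad\|F(u^k)\|>1/M.$$

*In particular, the rate in Theorem 4.3 is optimal up to the value of the constant if $d\ge3$, and up to the additional factor $\sqrt{\log(k+1)}$ in $\omega_k$ if $d=2$.*

*Proof.* Scaling (a) multiplies the residuals in Lemma 5.1 by $\ell^{d/2-1}$, and $\ell^{d/2-1}\sqrt n$ is a constant multiple of $n^{1/d}$. Hence $\|F(u^k)\|\ge c\bar\varrho>1/M$ if $\bar\varrho$ is large. Also $\|F(u^0)\|\le Cn^{1/d}\varepsilon^{-k}$, where $\varepsilon^{-1}\le Ck^{2/d}$. □

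The two estimates together determine the number of steps.

**Theorem 5.3.** *For $2\le d\le6$ and any fixed $L,K>0$,*

$$N_\infty(R)=\Big(\frac d2+o(1)\Big)\frac{\log R}{\log\log R},\qquad R\to\infty.$$

*Proof.* By Theorem 4.3, $N_\infty(R)\le k$ whenever $MR\le(C\omega_k)^{-k}$. By Theorem 5.2 and Lemma 2.2, $N_\infty(R)>k$ whenever $R\ge(Ck^{2/d})^k$. The logarithms of both thresholds are $(\frac2d+o(1))\,k\log k$. Inverting this relation gives the assertion. □

## Conclusions

For the semilinear problem (2.1)–(2.3), with exact Newton directions and exact minimization of the residual in the dual norm, the dependence of the mesh-independent step count on the initial vector is governed by the number of directions kept.

With a fixed number of recent Newton directions, the order $R$ given by the analysis in [2] is the true worst case as soon as $L\ge C_\Omega(r+1)^{1+2/d}$.

With all directions, the superlinear convergence is uniform in the initial vector as well as in the mesh. The quadratic phase is then reached after $(\frac d2+o(1))\log R/\log\log R$ steps, and neither this order nor its constant can be lowered.

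**Acknowledgement.** The volume estimate in Lemma 4.2 adapts the argument of Moret [14] for linear equations. The idea of prescribing the iterates first and interpolating a function through them is taken from worst-case examples in optimization, such as [6]. The slowness of descent methods in winding valleys is studied in [13]. The idea of defeating the memory of a method by making each new direction orthogonal to the old ones appears in [11].
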